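\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\var}{\operatorname{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rmrk}{Remark}

\begin{document}

\title{Sharp pass and memory bounds for sparse projections\\ using forward and backward sweeps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The primal-dual feature selection method of Barlaud, Chambolle and Caillau projects a $d\times k$ matrix on a norm ball at each iteration. For the $\ell_{1,2}$ ball it finds the Lagrange multiplier by Newton's method, with one pass over the rows per step. We determine how far this can be improved in the worst case, for fixed $k\ge2$.
First, reaching accuracy $\epsilon$ for all $d$ takes $(1+o(1))\ln(1/\epsilon)/\ln\ln(1/\epsilon)$ Newton steps, and no deterministic root finder based on local information is asymptotically faster.
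Second, we consider arbitrary algorithms that make $N$ read-only passes, each forward or backward according to a schedule fixed in advance. For the $\ell_{1,2}$, $\ell_{2,1}$ and $\ell_1$ balls and for every schedule, the optimal memory is $\min\{d^{1/\nu_N},\epsilon^{-1/e_N}\}$, up to factors polynomial in $N$ and in the word length. The integers $\nu_N$ and $e_N$ are read off the schedule.
Changing direction turns out to be harmful. At accuracy $d^{-4}$ and with words of $O(\log d)$ bits, two forward passes can be run with $\widetilde O(\sqrt d)$ bits, whereas a forward pass followed by a backward pass requires $\Omega(d)$ bits. The memory lower bounds hold for randomized algorithms, and the matching scheme is deterministic.
\end{abstract}

\section*{Introduction}
Barlaud, Chambolle and Caillau \cite{BCC} select features by constraining a $d\times k$ matrix of weights, where the number $d$ of features is large and the number $k$ of classes is small. Each iteration of their method ends its primal step with a projection. For the $\ell_{1,2}$ ball (Exclusive LASSO) they introduce a new algorithm, which solves a scalar equation by Newton's method from an explicit initial guess. They point out that its convergence is at least linear and eventually quadratic, with constants that depend on the data, and that its main cost is a sum over the rows at each step. We ask how many such passes are really needed.

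Reduction to a scalar equation is the usual approach to these projections; see \cite{Michelot,Condat} for the $\ell_1$ ball and \cite{CWR} for another mixed norm. Minimax search for the zero of a convex function goes back to \cite{GJ}. Trade-offs between passes and memory were first obtained for selection, where $N$ passes over $d$ numbers require memory about $d^{1/N}$ \cite{MP,GM,CCM}. The results closest to ours concern convex piecewise linear problems. Planar linear programs with $d$ constraints can be solved in $O(N)$ passes with memory about $d^{1/N}$ \cite{CC}, and $N$ passes require $\Omega(d^{1/2N})$ \cite{AKZ}. In one pass, evaluating an average of hinge functions on a bounded interval to accuracy $\epsilon$ takes memory about $\epsilon^{-1/2}$ \cite{ABLMW}. None of these results distinguishes the directions of the passes. In the best known example where direction matters, checking parentheses, a backward pass is a great help \cite{MMN}.

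We find the exact exponents, in both the dimension and the accuracy, for every number of passes and every sequence of directions. Here a reversal never improves them, and sweeping back and forth gives the same exponents as letting an adversary reorder the rows before each pass. We also show that the Newton iteration of \cite{BCC} is asymptotically optimal among deterministic local root finders, although algorithms with polylogarithmic memory can do with about the square root of its number of passes.

Several tools are borrowed. The analysis of Newton's method uses an inequality of Radzik \cite{Radzik}. Our scheme builds a tree of intervals as in \cite{SBAS,ABLMW}. The lower bound adapts pointer chasing on trees \cite{NW,CCM,GM}, and nested convex instances already appear in \cite{AKZ}. The new ingredient is a tree in which some pointers are shared with the deeper levels. This shrinks the instance, and it remains hard precisely because the direction changes.

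Section~\ref{s1} sets up the model and Section~\ref{s2} states the results. The scheme is described in Section~\ref{s3} and the hard matrices in Section~\ref{s4}. The proofs are completed in the appendices.

\section{A model for the projection step}\label{s1}

\subsection{The multiplier equation}
Let $V$ be a $d\times k$ matrix with rows $v_i$, where $k\ge2$. Let $\|\cdot\|$ be one of the norms
\[
\|V\|_1=\sum_i\|v_i\|_1,\qquad \|V\|_{2,1}=\sum_i\|v_i\|_2,\qquad \|V\|_{1,2}=\Big(\sum_i\|v_i\|_1^2\Big)^{1/2}.
\]
We assume $\|V\|>\eta>0$ and denote by $W^*$ the Euclidean projection of $V$ on the ball of radius $\eta$. Then $W^*=W(\lambda^*)$, where $W(\lambda)$ is computed row by row and $\lambda^*>0$ is the unique solution of
\[
f(\lambda):=\sum_{i=1}^d f_i(\lambda)=1 .
\]
For the $\ell_1$ ball, $W(\lambda)$ soft-thresholds the entries at level $\lambda$, and $f_i=\eta^{-1}\sum_j(|v_{ij}|-\lambda)^+$. For the $\ell_{2,1}$ ball it soft-thresholds the norms of the rows, and $f_i=\eta^{-1}(\|v_i\|_2-\lambda)^+$. For the $\ell_{1,2}$ ball, let $S_{i,p}$ be the sum of the $p$ largest $|v_{ij}|$ in row $i$, and set
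\[
\gamma_i(\lambda)=\max_{1\le p\le k}\frac{S_{i,p}}{1+\lambda p},\qquad f_i=\gamma_i^2/\eta^2 .
\]
Row $i$ is soft-thresholded at level $\lambda\gamma_i(\lambda)$, after which its $\ell_1$ norm is $\gamma_i(\lambda)$ \cite[Appendix A]{BCC}. In all cases $f_i$ is nonnegative, convex and nonincreasing on $[0,\infty)$. It is made of explicit pieces separated by at most $k$ \emph{kinks}.

The \emph{error} of $\lambda$ is $\|W(\lambda)-W^*\|/\eta$. It is controlled by the residual:
\begin{equation}\label{res}
\|W(\lambda)-W^*\|\le k\eta\,|f(\lambda)-1| .
\end{equation}
For the first two norms this is an equality without the factor $k$. For the third, let $\lambda<\lambda'$ and $t=(\lambda'-\lambda)/(1+\lambda)$. Then $(1+t)\gamma_i(\lambda')\le\gamma_i(\lambda)\le(1+kt)\gamma_i(\lambda')$. The thresholds increase with $\lambda$, so row $i$ moves by $\gamma_i(\lambda)-\gamma_i(\lambda')$ in $\ell_1$ norm. Hence
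\[
\|W(\lambda)-W(\lambda')\|\le kt\|W(\lambda')\|\le k\big(\|W(\lambda)\|-\|W(\lambda')\|\big),
\]
and \eqref{res} follows from $\|W(\lambda)\|=\eta\sqrt{f(\lambda)}$.

\subsection{Passes and memory}\label{s12}
A \emph{schedule} assigns a direction, forward or backward, to each of $N\ge1$ passes over the rows. An algorithm has \emph{memory} $M\ge1$ if it keeps at most $M$ bits from one row to the next. It knows the parameters of the problem, the schedule and its current position, and it cannot modify $V$. At the end it must return a multiplier of error at most $\epsilon\in(0,1/2]$. We do not count the final sweep that writes $W(\lambda)$. In this model $\eta$ and the entries of $V$ are integers bounded by $2^L$ in absolute value, where the word length $L$ is an integer with $L\ge2\log_2(dk/\epsilon)$.

Call pass $j\ge2$ \emph{lost} if its direction is opposite to that of pass $j-1$ and pass $j-1$ is not lost. The first pass is never lost. Define
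\begin{equation}\label{exp}
\nu_j=\#\{t\le j:\ \text{pass $t$ is not lost}\},\qquad e_j=\sum_{t=1}^j(1+\nu_t),
\end{equation}
with $\nu_0=e_0=0$. Two consecutive passes are never both lost, so $\lceil j/2\rceil\le\nu_j\le j$ and $(N+1)^2/4\le e_N\le 2N^2$.

\section{Complexity of the projection}\label{s2}

\subsection{Newton's method and other root finders}
For the $\ell_{1,2}$ ball, the algorithm of \cite{BCC} applies Newton's method to $f=1$, starting from
\[
\lambda^0=\max_{p}\frac1p\Big(\frac1\eta\Big(\sum_iS_{i,p}^2\Big)^{1/2}-1\Big).
\]
At a kink we take the right derivative. More generally, a \emph{local method} is a deterministic procedure that receives $\eta$ and the $k$ numbers $\sum_iS_{i,p}^2$, and then queries points one at a time. Each query returns the germ of $f$ at that point, hence its one-sided derivatives of all orders. Bisection and the secant, Halley and Newton methods are local. Put $T(\epsilon)=\ln(1/\epsilon)/\ln\ln(1/\epsilon)$.

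\begin{theorem}\label{th1}
Consider the $\ell_{1,2}$ ball, with real entries and $k\ge2$, and let $N\ge1$.
\begin{enumerate}
\item[(i)] The error after $N$ Newton steps is at most $k^2\big(\frac{5\ln k}{2N}\big)^N$.
\item[(ii)] Every local method with $N$ queries has error at least $\frac18(640(N+1))^{-N-1}$ on some matrix with $2N+4$ rows.
\end{enumerate}
Thus, for fixed $k$ and in the worst case over $d$ and $V$, both Newton's method and the best local method need $(1+o(1))T(\epsilon)$ evaluations as $\epsilon\to0$.
\end{theorem}

In particular, the quadratic convergence noted in \cite{BCC} cannot be made uniform in the data by any local method.

\subsection{Arbitrary algorithms}
\begin{theorem}\label{th2}
There are absolute constants $c_1,c_2>0$ with the following property. In the model of Section~\ref{s12}, take any of the three norms and any schedule, and let
\[
s^*=\min\{d^{1/\nu_N},\ \epsilon^{-1/e_N}\}.
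\]
\begin{enumerate}
\item[(i)] Every randomized algorithm that succeeds with probability at least $2/3$ on each input has memory at least $c_1N^{-4}s^*$.
\item[(ii)] There is a deterministic algorithm with memory at most $c_2k^2L^4s^*$. It remains correct if each reversal is replaced by an arbitrary reordering of the rows.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Schedule & $N=1$ & $N=2$ & $N=3$ & $N=4$ & general $N$\\
\midrule
$\to\ \to\ \to\ \to$ & $(1,2)$ & $(2,5)$ & $(3,9)$ & $(4,14)$ & $(N,\ N(N+3)/2)$\\
$\to\ \to\ \leftarrow\ \leftarrow$ & $(1,2)$ & $(2,5)$ & $(2,8)$ & $(3,12)$ & \\
$\to\ \leftarrow\ \to\ \leftarrow$ & $(1,2)$ & $(1,4)$ & $(2,7)$ & $(2,10)$ & $(\lceil N/2\rceil,\ N+\lfloor (N+1)^2/4\rfloor)$\\
\bottomrule
\end{tabular}
\caption{The pair $(\nu_N,e_N)$. A constant direction is best and alternation is worst.}
\end{table}

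For example, let $\epsilon=d^{-4}$. Two forward passes give $s^*=\sqrt d$. A forward pass followed by a backward pass gives $s^*=d$, exactly as for a single pass.

\begin{corollary}
Fix $k\ge2$ and $a>4$. Let $d=\lceil1/\epsilon\rceil$ and $L=\lceil2\log_2(dk/\epsilon)\rceil$. With memory $L^a$, the optimal number of passes is $\Theta(\sqrt{T(\epsilon)})$ as $\epsilon\to0$, for each norm and any prescribed sequence of directions.
\end{corollary}
\begin{proof}
Here $s^*=\epsilon^{-1/e_N}$ and $e_N=\Theta(N^2)$. If $N$ is a large multiple of $\sqrt T$, then $s^*\le L^{(a-4)/2}$ and (ii) applies. If $N\le\sqrt T$, then (i) forces $s^*=O(L^{a+2})$, so $e_N=\Omega(T)$.
\end{proof}

\begin{rmrk}\label{par}
The proof of (i) also covers parallel computation. Let the rows be split among $N+1$ machines, which simultaneously broadcast $M$ bits each in each of $N$ rounds. If the messages determine the answer, then $M\ge c_1N^{-4}s^*$, with the exponents of the alternating schedule.
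\end{rmrk}

\section{A multi-pass scheme}\label{s3}
By \eqref{res} it is enough to reach a residual of at most $\zeta=\epsilon/(2k)$. This leaves room, in the $\ell_{2,1}$ case, to round the row norms up to multiples of $2^{-L}$, which changes $f$ by at most $d2^{-L}\le\zeta$.

For some absolute integer $\kappa$ we have $\lambda^*<2^{\kappa L}$, $|f'|\le2^{\kappa L}$ and $g^*:=-f'(\lambda^*+)\ge2^{-\kappa L}$. The last bound follows from $g^*\ge1/\eta$ for the first two norms, and from $g^*\ge2/(1+\lambda^*)$ for the third. We run $O(L)$ copies of the scheme in parallel, one for each power of two $g$ in the possible range. The \emph{good} copy is the one with $g\le g^*<2g$.

A \emph{cell} is a half-open dyadic subinterval of the \emph{root} $[0,2^{\kappa L})$. We stop subdividing at a length on which $f$ varies by at most $\zeta/2$, and call cells of this length \emph{minimal}. There are $D=O(L)$ possible lengths, and $D\ge2$. For a convex function $\phi$ and an interval $C$, let $\var(\phi,C)$ be the mass of the measure $\phi''$ on the interior of $C$. Set
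\begin{equation}\label{thr}
s=\zeta^{-1/e_N},\qquad E_j=s^{-e_j},\qquad \theta_j(C)=\min\Big\{gs^{-\nu_j},\ \frac{E_j}{2D|C|}\Big\}.
\end{equation}

Each pass builds a tree of cells. A \emph{leaf} is a stored cell that has not been split. It absorbs the incoming functions $f_i$ into a sum $f_C$, of which we keep only the first and last pieces on $C$. These determine $\var(f_C,C)$ and the chord of $f_C$ over $C$. A sum of pieces is affine or of the form $\eta^{-2}\sum_pA_p(1+\lambda p)^{-2}$ with integers $A_p$, so it is stored exactly in $O(kL)$ bits.

Pass $j$ receives an upper bound $\bar\lambda_j$ on $\lambda^*$, with $\bar\lambda_1=\infty$. For each row $i$ it also receives a cell $B_j(i)$ containing $\lambda^*$, called its \emph{bracket}.

\begin{algorithm}[H]
\begin{algorithmic}[1]
\STATE Start from the root as only leaf, with function $0$.
\FOR{each row $i$, in the order of the pass}
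\REPEAT
\STATE Erase the leaves that do not meet $B_j(i)\cap[0,\bar\lambda_j]$.
\STATE If a non-minimal leaf $C$ has $\var(f_C+f_i,C)>\theta_j(C)$, split it into two leaves with function $0$. The cell $C$ stays stored and keeps $f_C$.
\STATE If more than $2Ds+1$ split cells of one length are stored, erase the leftmost one and its descendants.\label{budget}
\UNTIL{nothing changes}
\STATE $f_C:=f_C+f_i$ for every leaf $C$.
\ENDFOR
\STATE On the union of the leaves, let $\tilde f(\lambda)$ be the sum of the chords of $f_C$ over the stored cells $C\ni\lambda$.
\STATE \textbf{Output:} the least $\lambda_j$ with $\tilde f(\lambda_j)\le1+E_j$, and $\bar\lambda_{j+1}:=\lambda_j+E_j/g$.
\end{algorithmic}
\caption{Pass $j$ of the scheme.}\label{alg}
\end{algorithm}

The directions enter through the brackets. A cell $[x,x')$ contains $\lambda^*$ if and only if $f(x)\ge1>f(x')$, and this test involves every row once. Let $C_j(i)$ be the cell containing $\lambda^*$ that absorbs row $i$ in pass $j$. There are three cases.
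\begin{itemize}
\item If $\nu_j=1$, all brackets are the root.
\item If passes $j-1$ and $j$ have the same direction, we take $B_j(i)=C_{j-1}(i)$. This cell is known in time. Indeed, a cell created at position $i_C$ in pass $j-1$ sums the $f_i$ at its endpoints over the positions $i\ge i_C$ during that pass, and over the positions $i<i_C$ during the next. Its test is therefore complete when pass $j$ reaches $i_C$. The cell $C_{j-1}(i)$ is the smallest stored cell with $i_C\le i$ that passes the test.
\item Otherwise $j\ge3$, and all brackets are the final leaf of pass $j-2$ that contains $\lambda^*$. We find it by testing those leaves during pass $j-1$, in whatever order the rows arrive.
\end{itemize}
If a bracket is minimal, we stop and return its left endpoint. A copy is abandoned if an object that it needs does not exist. After pass $N$ we return $\lambda_N$ from any copy with $\tilde f(\lambda_N)\ge1$. Appendix~\ref{aA} proves that this is correct, and gives the variant with $s=(dk)^{1/\nu_N}$.

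\section{Hard matrices}\label{s4}

\subsection{A tree of pointers}
Fix an integer $K\ge2$ and sets $J_0\subseteq\dots\subseteq J_N$ such that $J_j\subseteq\{0,\dots,j-1\}$ and
\begin{equation}\label{adm}
i\in J_j\ \Longrightarrow\ J_j\cap\{0,\dots,i-1\}=J_i .
\end{equation}
In this section $\nu_j$ denotes $j-|J_j|$. For Theorem~\ref{th2} we take
\begin{equation}\label{Jlost}
J_j=\{i\le j-2:\ \text{pass $i+2$ is lost}\}.
\end{equation}
This agrees with \eqref{exp}, and it satisfies \eqref{adm} because lost passes are not consecutive. For Theorem~\ref{th1} we take $J_j=\{0,\dots,j-1\}$.

We use words $\alpha=q_0\dots q_{j-1}$ over the alphabet $\{1,\dots,K\}$. Each word of length $j\le N$ carries a letter $\pi(\alpha)$, its \emph{pointer}, and $\pi_j$ is the table of the pointers of length-$j$ words. The \emph{path} starts at the empty word $u_0$ and continues by $a_j=\pi(u_j)$, $u_{j+1}=u_ja_j$. A word of length $j\le N$ is \emph{present} if $q_i=\pi(q_0\dots q_{i-1})$ for all $i\in J_j$. There are $K^{\nu_j}$ present words of length $j$. Prefixes of present words are present, and so are $u_0,\dots,u_N$. Put
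\[
m_j=\frac1{2(N+1)K^{\nu_j}},\qquad \ell_{-1}=1,\qquad \ell_j=\frac{m_j\ell_{j-1}}{160K},\qquad y_\alpha=\sum_{i<|\alpha|}q_i\ell_i,
\]
and let $n_j\le N$ be the number of indices $t$ with $j\in J_t$.

A present word $\alpha$ of length $j$ with pointer $q$ receives two \emph{atoms} of mass $m_j$, at the points
\begin{equation}\label{atoms}
z_\alpha\pm h(\alpha,q),\qquad z_\alpha=y_\alpha-n_jq\ell_j .
\end{equation}
The total mass is $1$. The atoms \emph{below} $\alpha$ are those of the present words that extend $\alpha$, including $\alpha$ itself. Summing over all atoms $(m,z)$, we define
\[
Q(y)=\sum m\,(y-z)^+,\qquad \bar z=\sum mz,
\]
and we write $y^*=y_{u_{N+1}}\in[0,1/8]$.

\begin{lemma}\label{lem}
Let $\Phi(0)=0$ and $3\le\Phi'\le20$ on $[0,1/8]$. There are numbers $h(\alpha,q)>0$ such that the following holds for all tables and every word $\alpha$ of length $t\le N$.
\begin{enumerate}
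\item[(a)] The mass and first moment of the atoms below $\alpha$ depend only on $\alpha$ and on the pointers of its proper prefixes.
\item[(b)] These atoms lie within $\ell_{t-1}/4$ of $y_\alpha$.
\item[(c)] $Q(y^*)=\Phi(y^*)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{aB}. In particular, $\bar z$ does not depend on the tables, and $|\bar z|\le1/4$.

\subsection{From atoms to rows}\label{s42}
Only two columns are used; the others are zero.

\paragraph{The $\ell_{1,2}$ ball.} Take $\eta=1$ and $x=\big(\frac{1+2\lambda}{1+\lambda}\big)^2$. For $\xi\in[1,4]$, the row $\sqrt m\,(1,\sqrt\xi-1)$ satisfies
\[
(1+2\lambda)^2f_i(\lambda)=m\max\{x,\xi\}.
\]
Each atom $(m,z)$ gives such a row with $\xi=9/4+z$. We add two fixed rows, with $(m,\xi)=(1,1)$ and $(m,\xi)=(3/2,\,3-2\bar z/3)$. For $x=9/4+y$ and $|y|\le1/4$ we get $(1+2\lambda)^2f(\lambda)=9+y+Q(y)$. Since $(1+2\lambda)^2=x/(2-\sqrt x)^2$, the equation $f=1$ reads $Q(y)=\Phi(y)$, where
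\[
\Phi(y)=\frac{x}{(2-\sqrt x)^2}-9-y,\qquad \Phi(0)=0,\qquad \Phi'(y)=\frac2{(2-\sqrt x)^3}-1\in[15,20]\ \text{ on }[0,1/8].
\]
By Lemma~\ref{lem}(c), $\lambda^*$ corresponds to $y^*$. The fixed row $(1,0)$ is projected to a row with first entry $1/(1+\lambda^*)=2-\sqrt{9/4+y^*}$.

\paragraph{The $\ell_1$ and $\ell_{2,1}$ balls.} Let $n=1/m_N$ and $\eta=2n$. Each atom $(m,z)$ gives $nm$ copies of the row $(1+z,0)$; note that $nm$ is an integer. We add $2n$ fixed rows $(2-\bar z/2,0)$. For $\lambda=1+y$ and $|y|\le1/4$, both norms give $\eta f(\lambda)=n(Q(y)-3y+2)$. With $\Phi(y)=3y$ we obtain $\lambda^*=1+y^*$, and the fixed rows are projected to rows with first entry $1-\bar z/2-y^*$.

\medskip
In both cases there are at most $6(N+1)K^{\nu_N}$ rows. We call the entry of $W^*$ just computed the \emph{marked entry}. As a function of $y^*$ it is decreasing, with slope at least $1/4$ in absolute value.

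\section{Discussion}
A Newton step uses a pass to evaluate $f$ and its slope at one point. Algorithm~\ref{alg} also uses it to reduce the curvature that remains unresolved near $\lambda^*$. Each pass that is not lost divides this curvature by $s$, and pass $j$ then divides the residual by $s^{1+\nu_j}$. The reduction requires each row to be read again only after all the other rows have been seen. Repeating the order guarantees this, and reversing it does not.

The results have limits. They are worst-case statements, and we report no experiments. The two bounds of Theorem~\ref{th2} differ by a factor $O(k^2L^4N^4)$, and we make no claim on running time. The directions may not depend on the data. The memory bounds concern a matrix that is streamed or distributed, and they do not restrict routines that hold and rearrange all of $V$. The nuclear norm constraint of \cite{BCC} is not covered.

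\section{Conclusion}
For a fixed number of classes, the Newton projection of \cite{BCC} uses an asymptotically optimal number of evaluations among local methods. Beyond these methods, the memory needed for the three row-wise projections is governed by the two integers \eqref{exp}, for every schedule of forward and backward passes. Up to the factors left open in Theorem~\ref{th2}, it is always best to keep the same direction.

\appendix

\section{Analysis of the scheme: proof of Theorem~\ref{th2}(ii)}\label{aA}

\paragraph{Memory.} By line~\ref{budget}, a tree has $O(D^2s)$ cells. Only three consecutive trees are kept, and of $\bar\lambda_j$ we only need the minimal cell that contains it, if any. The $O(L)$ copies use $O(kL^4s)$ bits in total, and $s\le2k\epsilon^{-1/e_N}$.

\paragraph{Every output is correct.} If $\lambda$ lies in a final leaf of pass $j$, each row was absorbed by exactly one stored cell containing $\lambda$. A non-minimal cell has $\var(f_C,C)\le\theta_j(C)$, so its chord exceeds $f_C$ by at most $|C|\theta_j(C)\le E_j/(2D)$. For a minimal cell the excess is at most $\zeta/2\le E_j/2$. Hence, in every copy,
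\begin{equation}\label{chord}
0\le\tilde f-f\le E_j .
\end{equation}
Since $E_N=\zeta$, a point with $1\le\tilde f\le1+E_N$ has residual at most $\zeta$. So does the left endpoint of a minimal bracket, since that cell has passed an exact test.

\paragraph{The good copy gives an output.} We show by induction that, until it stops, no cell containing $\lambda^*$ is erased, and that
\begin{equation}\label{loc}
\lambda^*\le\bar\lambda_{j+1}\le\lambda^*+E_j/g .
\end{equation}

Consider pass $j$. We first claim that, summing over the rows processed in it,
\begin{equation}\label{curv}
\sum_i\var\big(f_i,B_j(i)\cap(\lambda^*,\infty)\big)\le Dgs^{1-\nu_j}.
\end{equation}
If $\nu_j=1$, the left side is at most $g^*<2g$. Otherwise $B_j(i)\subseteq C_t(i)$, where $t=j-1$ if the direction is kept and $t=j-2$ if it changes. In the first case pass $j$ is not lost. In the second, exactly one of the passes $j-1$ and $j$ is lost. Thus $\nu_t=\nu_j-1$ in both cases. A row is processed only if its bracket is not minimal, and then $C_t(i)$ is not minimal either. At most $D$ cells contain $\lambda^*$, and each non-minimal one had $\var(f_C,C)\le gs^{-\nu_t}$ in pass $t$. This proves \eqref{curv}.

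Now let $r$ be the number of cells of a given length $\omega$ that lie to the right of $\lambda^*$ and are split during pass $j$. Such a cell meets the bracket of each row that it absorbs, and of the row that splits it. It does not contain $\lambda^*$, so by dyadic nesting it is contained in these brackets. Therefore $r\theta\le Dgs^{1-\nu_j}$, where $\theta$ is the common threshold \eqref{thr} of these cells.

If $\theta=gs^{-\nu_j}$, then $r\le Ds$. Suppose instead that $\theta=E_j/(2D\omega)$. For $j\ge2$, the left endpoints of the cells lie in $(\lambda^*,\bar\lambda_j]$, so $(r-1)\omega\le E_{j-1}/g$. Multiplying the two inequalities gives
\[
r(r-1)\le2D^2s^{1-\nu_j}E_{j-1}/E_j=2D^2s^2 .
\]
For $j=1$, we use that $f$ is nonnegative, convex and nonincreasing:
\[
1=f(\lambda^*)\ge\int_{(\lambda^*,\infty)}(z-\lambda^*)\,df'(z)\ge\sum_{t=0}^{r-1}t\omega\theta=\frac{r(r-1)}{4Ds^2}.
\]
In all cases $r\le2Ds$. A cell erased as the leftmost one in line~\ref{budget} has more than $2Ds$ split cells of its length to its right, so it does not contain $\lambda^*$. The other erasing rule clearly spares $\lambda^*$.

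The function $\tilde f$ is affine and nonincreasing on each half-open leaf, and $1\le\tilde f(\lambda^*)\le1+E_j$ by \eqref{chord}. So $\lambda_j$ exists and $\lambda_j\le\lambda^*$. It follows that
\[
1\le f(\lambda_j)\le\tilde f(\lambda_j)\le1+E_j .
\]
By convexity $\lambda^*-\lambda_j\le E_j/g^*\le E_j/g$. This proves \eqref{loc}, and shows that $\lambda_N$ is accepted.

\paragraph{The variant in $d$.} Take $s=(dk)^{1/\nu_N}$, a single copy, and $\bar\lambda_j=\infty$. Replace $\var$ by the number of kinks in the interior of the interval, counted row by row, and use the threshold $dk\,s^{-\nu_j}$. There are at most $dk$ kinks in all. The argument above shows that the rows have at most $Ddk\,s^{1-\nu_j}$ kinks inside their brackets in pass $j$. Hence $r\le Ds$, and no cell containing $\lambda^*$ is erased.

In pass $N$, at most $Ds$ rows have a kink inside their bracket. We store these rows instead of building a tree. Every other $f_i$ has a single piece on its bracket, and we sum these pieces. The brackets are nested, so $f$ is then known exactly on the smallest one, which contains $\lambda^*$. This uses $O(kL^3s)$ bits, and $s\le kd^{1/\nu_N}$. Choosing the better of the two variants proves (ii).\qed

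\section{Placing the atoms: proof of Lemma~\ref{lem}}\label{aB}

\paragraph{Mass and moment.} The half-widths $h$ play no role in (a). For each $j\ge t$, the present words of length $j$ that extend $\alpha$ either form an empty set, or are parametrized by the free letters $q_i$ with $t\le i<j$ and $i\notin J_j$. The pointers of the proper prefixes of $\alpha$ decide which case occurs. This settles the mass.

The moment is the sum of $2m_{|\beta|}\big(y_\beta-n_{|\beta|}\pi(\beta)\ell_{|\beta|}\big)$ over the present words $\beta$ extending $\alpha$. Expand $y_\beta=\sum_iq_i\ell_i$. The letters of $\alpha$ and the free letters contribute an amount that does not depend on any further pointer. Each remaining letter is $q_i=\pi(\beta')$, where $\beta'$ is the prefix of $\beta$ of length $i\ge t$ and $i\in J_{|\beta|}$.

Fix a present $\beta'$ of length $i$ extending $\alpha$. For each of the $n_i$ indices $j$ with $i\in J_j$, condition \eqref{adm} shows that $\beta'$ has $K^{\nu_j-\nu_i}$ present extensions of length $j$. Their atoms have total mass $2m_i$. These letters thus contribute $2m_in_i\pi(\beta')\ell_i$, which cancels the shift of $\beta'$ in \eqref{atoms}. This proves (a).

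\paragraph{Choice of the half-widths.} If $\beta$ extends a word $\alpha$ of length $t\le N$, then
\begin{equation}\label{near}
0\le y_\beta-y_\alpha\le2K\ell_t\le\ell_{t-1}/8 .
\end{equation}
Also $|z_\beta-y_\beta|\le\ell_{|\beta|-1}/8$, so $|z_\beta-y_\alpha|\le\ell_{t-1}/4$.

We define $h(\alpha,q)$ by induction on $j=|\alpha|$. Take any tables for which $u_{j+1}=\alpha q$. For $i\le j$, let $\Gamma_i$ consist of the left atom of $u_i$ and all atoms below the words $u_iq'$ with $q'<a_i$. Let
\[
\Lambda_i(y)=\sum_{(m,z)\in\Gamma_i}m\,(y-z).
\]
By (a), this affine function depends only on $u_{i+1}$ and $h(u_i,a_i)$. We may therefore define $h=h(\alpha,q)$, independently of the tables chosen, by
\begin{equation}\label{cal}
\sum_{i\le j}\Lambda_i(y_{\alpha q})=\Phi(y_{\alpha q}).
\end{equation}
Subtract the identity $\sum_{i<j}\Lambda_i(y_\alpha)=\Phi(y_\alpha)$, which holds by induction, or by $\Phi(0)=0$ if $j=0$. We get
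\[
m_j\big((n_j+1)q\ell_j+h\big)=\Phi(y_\alpha+q\ell_j)-\Phi(y_\alpha)-R .
\]
Here $R$ is $q\ell_j$ times the mass of $\Gamma_0\cup\dots\cup\Gamma_{j-1}$, plus the sum of $2m_{|\beta|}(y_{\alpha q}-z_\beta)$ over the present words $\beta$ extending some $\alpha q'$ with $q'<q$. These midpoints $z_\beta$ lie in $[y_\alpha,y_{\alpha q}]$, and the total mass is $1$. Hence $0\le R\le q\ell_j$. Since $3\le\Phi'\le20$ and $m_j(n_j+1)\le1/2$, it follows that
\begin{equation}\label{hb}
h\ge3(N+1)q\ell_j,\qquad n_jq\ell_j+h\le20K\ell_j/m_j=\ell_{j-1}/8 .
\end{equation}
The second inequality and \eqref{near} give (b).

\paragraph{The root.} By \eqref{near}, $0\le y^*-y_{u_{j+1}}\le\ell_j/8$ for each $j\le N$. The left atom of $u_j$ is to the left of $y_{u_j}$. By \eqref{hb}, its right atom is to the right of $y_{u_{j+1}}+\ell_j$. By (b), the atoms below $u_jq'$ are to the left of $y^*$ if $q'<a_j$, and to its right if $q'>a_j$. So the atoms to the left of $y^*$ are exactly those of $\Gamma_0,\dots,\Gamma_N$, and \eqref{cal} with $j=N$ gives (c).\qed

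\section{The lower bound on memory: proof of Theorem~\ref{th2}(i)}\label{aC}

\paragraph{Parameters.} Use the sets \eqref{Jlost} and $K=\lfloor cs^*\rfloor$, with $c$ a small absolute constant. We may assume $K\ge6$, since otherwise the bound follows from $M\ge1$. As $N+1\le3^{\nu_N}$, the number of rows is at most $(18K)^{\nu_N}\le d$, and we pad with zero rows. Moreover,
\[
K\ell_N=K^{-e_N}\big(320(N+1)\big)^{-N-1}\ge96\,\epsilon .
\]
The inequality holds for small $c$, because $\epsilon\le(c/K)^{e_N}$ and $e_N\ge(N+1)^2/4$.

To obtain integers, multiply $V$ and $\eta$ by $\lceil d/\epsilon\rceil$ and round the entries of $V$. All numbers are then at most $2^L$, and the fixed rows alone keep $V$ outside the ball. In the original scale, $V$ has moved by at most $\epsilon$ in Frobenius norm. The projection is nonexpansive, so the marked entry moves by at most $\epsilon$.

A multiplier of error at most $\epsilon$ gives this entry to within a further $\epsilon$. For the $\ell_{1,2}$ ball this is because $\eta=1$, and for the other balls because the fixed row is repeated $\eta$ times. Hence, given $u_N$ and the output, the number of values of $a_N$ for which the output is correct is at most
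\begin{equation}\label{few}
1+16\epsilon/\ell_N\le K/3 .
\end{equation}

\paragraph{Order of the rows.} Let \emph{block} $j$ consist of the rows that come from words of length $j$, listed by their free letters. The fixed rows and the padding go in block $N$. Block $j$ has a fixed size, and it is a function of the tables $\pi_i$ with $i\in J_j\cup\{j\}$. The blocks that depend on $\pi_j$ thus have their indices in
\[
A_j=\begin{cases}\{j,\dots,N\}\setminus\{j+1\}&\text{if pass $j+2$ exists and is lost},\\ \{j\}&\text{otherwise}.\end{cases}
\]
We arrange the blocks in a line. Start with block $N$. Then, for $j=N-1,\dots,0$, add block $j$ at the end of the line that pass $j+1$ reads last. We claim that, for $0\le j<N$,
\begin{equation}\label{order}
\text{pass $j+1$ reads all the blocks of $A_{j+1}$ before any block of $A_j$.}
\end{equation}
If $A_j=\{j\}$, this holds by construction. Otherwise pass $j+2$ is lost, and so $A_{j+1}=\{j+1\}$. Pass $j+2$ reads block $j+1$ after the blocks $j+2,\dots,N$. Pass $j+1$ has the opposite direction, so it reads block $j+1$ before them. By construction it also reads block $j+1$ before block $j$. This proves \eqref{order}.

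\paragraph{The transcript.} Draw all pointers independently and uniformly. Fix the random bits of the algorithm so that it succeeds with probability at least $2/3$. After each block, write down its memory state. The transcript has at most $\Delta=N(N+1)M$ bits, and it determines the output. From now on we only use that each message is a function of one block and of the earlier messages. A round of simultaneous messages can be written in any order, so the argument also proves Remark~\ref{par}.

Fix $\pi_{<j}=(\pi_0,\dots,\pi_{j-1})$. The blocks in $A_j$ are then functions of the tables with indices in $A_j$, and the other blocks are functions of the other tables. Indeed, if $A_j\ne\{j\}$, then block $j+1$ depends only on $\pi_{j+1}$ and $\pi_{<j}$, and no other block depends on $\pi_{j+1}$. The tables that produce a given initial part of the transcript therefore form a product set. Consequently:
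\begin{quote}
$(*)$ Given $\pi_{<j}$ and an initial part of the transcript, the tables with indices in $A_j$ are independent of the others.
\end{quote}

For $j<N$, let $\Pi_j$ be the transcript up to the moment when pass $j+1$ first reaches a block of $A_j$. Let $\Pi_N$ be the whole transcript. No block of $A_0$ writes in $\Pi_0$. By \eqref{order}, no block of $A_{j+1}$ writes between $\Pi_j$ and $\Pi_{j+1}$. Put $\mathcal F_j=(\pi_{<j},\Pi_j)$. Let $\delta_j$ be the expected total variation distance between the uniform law and the law of $a_j$ given $\mathcal F_j$. Then $\delta_0=0$, and we claim that
\begin{equation}\label{step}
\delta_{j+1}\le\delta_j+\sqrt{\Delta/K}.
\end{equation}

Let $X_q=\pi(u_jq)$ for $1\le q\le K$. Let $\tau(q)\in[0,1]$ be the distance between the uniform law and the law of $X_q$ given $\mathcal F_j$. Given $\pi_{<j}$, the word $u_j$ is fixed and the $X_q$ are independent and uniform. Their mutual informations with $\Pi_j$ therefore satisfy $\sum_qI(X_q;\Pi_j\mid\pi_{<j})\le\Delta$. By the inequalities of Pinsker and Jensen,
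\[
\mathbb E\,\frac1K\sum_q\tau(q)\le\sqrt{\Delta/K},\qquad\text{and hence}\qquad \mathbb E\,\tau(a_j)\le\delta_j+\sqrt{\Delta/K}.
\]
We have $j\in A_j$ and $j+1\notin A_j$, so by $(*)$ the tables $\pi_j$ and $\pi_{j+1}$ are independent given $\mathcal F_j$. The law of $a_{j+1}=X_{a_j}$ given $(\pi_{<j+1},\Pi_j)$ is thus at distance $\tau(a_j)$ from uniform. Given these data, the messages that complete $\Pi_{j+1}$ are functions of tables with indices outside $A_{j+1}$. By $(*)$ at level $j+1$, they do not change this law. This proves \eqref{step}.

Finally, $\mathcal F_N$ determines $u_N$ and the output. By \eqref{few}, the probability of success is at most $1/3+\delta_N$. Therefore $1/3\le N\sqrt{N(N+1)M/K}$, which gives $M\ge K/(18N^4)$.\qed

\section{Root finders: proof of Theorem~\ref{th1}}\label{aD}

\paragraph{Upper bound.} Since $\|V\|>\eta$, we have $\lambda^0>0$. By its definition, $\sum_iS_{i,p}^2/(1+\lambda^0p)^2\le\eta^2$ for each $p$, with equality for one of them. Hence $1\le f(\lambda^0)\le k$. By convexity the Newton iterates $\lambda^t$ increase and stay at most $\lambda^*$.

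Put $r_t=f(\lambda^t)-1$ and $g_t=-f'(\lambda^t+)$. We may assume $r_t>0$ for $t\le N$. Convexity gives $r_t\ge r_{t+1}+g_{t+1}r_t/g_t$, which is the inequality of \cite{Radzik}. Thus
\[
0\le\frac{r_{t+1}}{r_t}\le1-\frac{g_{t+1}}{g_t}\le\ln\frac{g_t}{g_{t+1}} .
\]
By the arithmetic-geometric mean inequality, $r_N\le k\big(\ln(g_0/g_N)/N\big)^N$.

The formula for $f_i$ gives $2f/(1+\lambda)\le-f'\le2kf/(1+\lambda)$. In particular $(1+\lambda)^2f$ is nonincreasing, so $1+\lambda^*\le\sqrt k\,(1+\lambda^0)$. Also $g_0\le2k^2/(1+\lambda^0)$ and $g_N\ge2/(1+\lambda^*)$. Hence $g_0/g_N\le k^{5/2}$, and \eqref{res} gives (i).

\paragraph{Lower bound.} Use the $\ell_{1,2}$ matrix of Section~\ref{s42} with $K=2$ and $J_j=\{0,\dots,j-1\}$. Only the words on the path are present, so there are $2N+4$ rows. Moreover $\ell_N=(640(N+1))^{-N-1}$. By Lemma~\ref{lem}(a), the sums $\sum_iS_{i,p}^2$ do not depend on the pointers. A query at $\lambda$ reveals only the germ of $Q$ at $y=\big(\frac{1+2\lambda}{1+\lambda}\big)^2-\frac94$.

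By Lemma~\ref{lem}(a) and (b), if $j<N$ and $|y-y_{u_{j+1}}|>\ell_j/4$, this germ depends only on $u_{j+1}$. The two possible values of $y_{u_{j+1}}$ are at distance $\ell_j$. An adversary can therefore answer query $j+1$ by fixing $a_j$ so that this inequality holds. After $N$ queries, both values of $a_N$ are consistent with all the answers. The two marked entries differ by at least $\ell_N/4$, so the error is at least $\ell_N/8$ for one of the two matrices. This proves (ii).

For fixed $k$, both bounds have the form $\exp(-(1+o(1))N\ln N)$, which gives the last assertion.\qed

\end{document}
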